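\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A Huber loss-based super learner that is minimax optimal\\ under general residual tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Huber loss-based super learner was designed for outcomes with extreme values, such as healthcare expenditures. Its oracle inequality, however, requires a bounded outcome and a finite grid of weights, and the remainder $\log(n)/n^{1/2}$ does not reflect how common extreme values are. We prove an oracle inequality over all convex weights, with leading constant one and with no moment or curvature condition on the outcome. The remainder is an explicit functional of the marginal distribution of the residuals. We then cap the robustification parameter at an order statistic of the cross-validated residuals. For a fixed number of folds, the resulting weights are minimax optimal, with no logarithmic gap, under every marginal tail bound that allows residuals as large as the disagreement between the candidate algorithms. This holds for every Huber risk and for mean squared error, and the method does not need to know the tail. As examples, we obtain the optimal dependence on the fraction of outliers and the optimal rates under polynomial tails.\vspace{1em}

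Keywords: convex aggregation, heavy tails, Huber loss, oracle inequality, super learning
\end{abstract}

\section{Introduction}

A few patients account for a large share of healthcare spending, and these patients are not spread evenly over the covariates. Extreme costs may be rare in a population and yet typical of one diagnostic group. A guarantee for a cost prediction method should therefore allow heavy tails, and should allow the outliers to concentrate anywhere in the covariate space.

Super learning combines $K$ candidate algorithms using weights chosen by cross-validation (van der Laan et al., 2007). Wu and Benkeser (2022) proposed choosing the weights with the Huber loss. Using an inequality of van der Vaart et al.\ (2006), they showed that the Huber risk of their ensemble exceeds that of the oracle by $O(\log(n)/n^{1/2})$. Their theorem assumes bounded outcomes and predictions, a grid of polynomially many weight vectors, and a fixed robustification parameter $\lambda$. They supported the use of the method for mean squared error empirically, and suggested looking for a data-adaptive choice of $\lambda$ that needs no grid search.

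Sharper results are available under other assumptions. For squared error loss and bounded outcomes, Lecu\'e (2013) proved that empirical risk minimization over convex weights attains the optimal aggregation rate of Tsybakov (2003). For the Huber loss, the fast rates of Mendelson (2018), Chinot et al.\ (2020) and Maillard (2022) rest on norm equivalences or on curvature of the risk. A typical condition is that the residual is small with probability bounded away from zero at \emph{every} covariate value. Recent general results for heavy-tailed regression assume curvature and norm equivalence (Mendelson, 2026) or a bounded conditional variance (Li and Neykov, 2026). Such conditions can fail when outliers cluster. The closest work that assumes only a marginal moment is that of Audibert (2009), who obtained optimal rates in expectation for competing with the best \emph{single} candidate.

This work determines the cost of competing with the best \emph{ensemble} when only the marginal tail of the residuals is restricted. Theorem 1 is an oracle inequality for the estimator of Wu and Benkeser that holds for any outcome distribution. Theorem 2 treats a data-driven robustification parameter and includes mean squared error. Theorem 3 is a matching lower bound for each tail separately. To our knowledge, this characterization is new. It contains the rate of Lecu\'e (2013) as the case with no outliers.

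\section{Methods}

\subsection{Super learning}

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from $P$, with $Y_i$ real-valued. The data are split, independently of their values, into $V$ validation samples of size $m=n/V$. Write $\mathcal I_v$ for the indices in the $v$-th validation sample and $P_v$ for its empirical distribution. Training $K\ge2$ algorithms on the observations outside $\mathcal I_v$ gives prediction functions $\hat Q_{1,v},\dots,\hat Q_{K,v}$. We consider the ensembles
\[
\hat Q^{\rm SL}_{\alpha,v}=\sum_{k=1}^K\alpha_k\hat Q_{k,v},\qquad
\alpha\in\cA=\Big\{\alpha:\alpha_k\ge0,\ \sum_k\alpha_k=1\Big\}.
\]
We write $Pf=\int f\,dP$, with the fitted functions held fixed, and use $\wedge$ and $\vee$ for minimum and maximum. The letter $C$ denotes a universal constant that may change between occurrences. For $\delta\in(0,1)$, put
\[
\kappa=\log(eKV/\delta),\qquad p=\kappa/m .
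\]

\section{Huber loss-based super learner}

\subsection{Huber loss function and residual envelope}

For $\lambda\in[0,\infty]$, let $\rho_\lambda(r)=r^2/2$ if $|r|\le\lambda$ and $\rho_\lambda(r)=\lambda|r|-\lambda^2/2$ otherwise. The Huber loss is $L_\lambda(Q)(o)=\rho_\lambda\{y-Q(x)\}$, so $\lambda=\infty$ gives half the squared error. Define
\[
R_\lambda(\alpha)=\frac1V\sum_{v=1}^VP\{L_\lambda(\hat Q^{\rm SL}_{\alpha,v})-L_\lambda(\hat Q_{1,v})\},
\qquad \cE_\lambda(\alpha)=R_\lambda(\alpha)-\min_{\beta\in\cA}R_\lambda(\beta).
\]
Thus $\cE_\lambda(\alpha)$ is the excess risk over the oracle weights $\tilde\alpha$, which minimize $R_\lambda$. Subtracting $L_\lambda(\hat Q_{1,v})$ changes no comparison between weights, and for finite $\lambda$ it avoids a moment assumption on $Y$. Define $\hat R_\lambda$ and $\hat\cE_\lambda$ by replacing $P$ with $P_v$ in the $v$-th summand. The Huber loss-based super learner uses any minimizer $\hat\alpha_\lambda$ of $\hat R_\lambda$ over $\cA$.

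Our bounds are stated in terms of the \emph{residual envelope}
\[
U_v(o)=\max_k|y-\hat Q_{k,v}(x)| .
\]
For a nonnegative random variable $U$ and $0<\lambda<\infty$, let $T_\lambda(s;U)=E[(U\wedge\lambda)^2\ind\{U>s\wedge\lambda\}]$ and
\begin{equation}\label{gamma}
\Gamma_\lambda(U)=\sup_{s>0,\ 1\le\ell\le\kappa}\ \min\left\{\frac{s^2(Ke^{-\ell}+\kappa)}{m},\ B\sqrt{\frac{\ell\,T_\lambda(s;U)}{m}}\right\},
\end{equation}
where $B$ is the constant in (A1) below. The first entry is a parametric rate for residuals of size at most $s$. The second is a square-root rate to which only the larger residuals contribute.

\subsection{Oracle inequality}

\begin{theorem}
Let $0<\lambda<\infty$. Assume that
\begin{enumerate}
\item[(A1)] for some $B>0$, $|\hat Q_{k,v}(x)-\hat Q_{k',v}(x)|\le B$ for all $k,k',v$ and $x$.
\end{enumerate}
Then with probability at least $1-\delta/2$, simultaneously for all $\alpha\in\cA$,
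\[
\cE_\lambda(\alpha)\le3\hat\cE_\lambda(\alpha)+C\left\{\frac1V\sum_{v=1}^V\Gamma_\lambda(U_v)+\frac{\lambda B\kappa}{m}\right\},
\]
where $\Gamma_\lambda(U_v)$ is computed under $P$ with the $v$-th training sample held fixed. For the Huber loss-based super learner, $\alpha=\hat\alpha_\lambda$, the first term on the right is zero.
\end{theorem}

Assumption (A1) limits only the disagreement between the algorithms. It holds with $B=2C_0$ if the predictions are bounded by $C_0$, as Wu and Benkeser (2022) assume. The outcome, the size of the library and the dependence between the residuals and the covariates are unrestricted.

To interpret the remainder, let $\tau=\Pr(U>\lambda)$ be the fraction of outliers. Using only the second entry of \eqref{gamma}, or else separating $s\le\lambda$ from $s>\lambda$, gives
\[
\Gamma_\lambda(U)\le\min\left\{B\sqrt{\frac{\kappa\,E(U\wedge\lambda)^2}{m}},\ \ \frac{\lambda^2(K+\kappa)}{m}+\lambda B\sqrt{\frac{\tau\kappa}{m}}\right\}.
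\]
Fix $\lambda,B,V$ and $\delta$. For polynomially many algorithms, the first bound is $O(\{\log(n)/n\}^{1/2})$, which already improves on the earlier remainder. By the second bound, the square-root rate is paid only on the outliers. For fixed $K$ the remainder is $O\{1/n+(\tau/n)^{1/2}\}$, even if the risk has no curvature on some subpopulation.

The proof is in Appendix A.1. It divides the observations into bands according to the size of $U_v$ and rounds the weights at random, with a different precision for each band and each coordinate. The rounding is chosen so that its costs are summable over the bands, which avoids a logarithmic loss.

\subsection{Selecting robustification parameter}

Now let $\lambda\in(0,\infty]$ index the risk of scientific interest, with $\lambda=\infty$ for mean squared error. Assume that $3\kappa\le m$. We propose the following procedure.
\begin{enumerate}
\item Compute the $n$ values $U_v(O_i)$, $i\in\mathcal I_v$, $v=1,\dots,V$.
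\item Let $\hat\lambda$ be the $N$-th largest of these values, where $N=\lceil3V\kappa\rceil$.
\item Use the weights $\hat\alpha_{\lambda\wedge\hat\lambda}$.
\end{enumerate}
This requires one convex minimization and no further training of the algorithms. Truncation at an order statistic is borrowed from trimmed-mean estimation (Lugosi and Mendelson, 2021; Oliveira and Resende, 2023). Letting the Huber parameter grow with $n$ in order to target the mean is the principle of adaptive Huber regression (Sun et al., 2020).

We describe a tail bound by a positive random variable $\zeta$ with $E(\zeta\wedge\lambda)<\infty$. Let $q(u)=\inf\{s:\Pr(\zeta>s)\le u\}$ be its upper quantile function, and put
\[
\mu=\lambda\wedge q(p),\qquad \Lambda=B\int_0^p\{q(u)\wedge\lambda\}\,du,\qquad \Psi_\lambda(\zeta)=\Gamma_\mu(\zeta)+\Lambda .
\]

\begin{theorem}
Let $\lambda\in(0,\infty]$ and $3\kappa\le m$. Assume (A1) and that
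\begin{enumerate}
\item[(A2)] almost surely, $P(U_v>s)\le\Pr(\zeta>s)$ for all $v$ and all finite $s\in[0,\lambda]$.
\end{enumerate}
Then with probability at least $1-\delta$,
\[
\cE_\lambda(\hat\alpha_{\lambda\wedge\hat\lambda})\le C\,\Psi_\lambda(\zeta).
\]
\end{theorem}

Assumption (A2) is marginal, and it says nothing about how far a residual may lie beyond $\lambda$. The procedure uses neither $\zeta$ nor $B$, so the bound holds for whichever valid choice of them is best. The proof is in Appendix A.2.

\subsection{Minimax optimality}

\begin{theorem}
Let $\lambda\in(0,\infty]$, $\delta\le1/8$ and $3\kappa\le m$. Let $\zeta\ge B$ be any random variable with $E(\zeta\wedge\lambda)<\infty$. For every rule $\check\alpha$ that maps the $n$ observations and the library to $\cA$, there are a distribution $P$ and a library of $K$ fixed functions, satisfying (A1) and (A2), such that
\[
\Pr\{\cE_\lambda(\check\alpha)\ge c_V\Psi_\lambda(\zeta)\}\ge\delta .
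\]
The constant $c_V>0$ depends only on $V$.
\end{theorem}

The condition $\zeta\ge B$ says that the tail bound permits residuals as large as the disagreement between algorithms. No regularity of the tail is required, and the rule $\check\alpha$ may depend on $\zeta$.

For fixed $V$, Theorems 2 and 3 identify $\Psi_\lambda(\zeta)$ as the minimax remainder, jointly in $n,K,\delta,\lambda,B$ and $\zeta$. If $\Pr(\zeta\ge\lambda)>p$, then $\mu=\lambda$ and $\Lambda=\lambda B\kappa/m$. In that case Theorem 1 shows that the uncapped estimator of Wu and Benkeser is itself minimax optimal. Theorem 3 is proved in Appendix A.3.

\section{Examples}

In this section we take $B=1$ and $3\kappa\le m$. For $0<\gamma\le1$, define
\[
\psi_\gamma=\begin{cases}K^\gamma m^{-(1+\gamma)/2},&K\le\sqrt m,\\[2pt]
\{\log(eK/\sqrt m)/m\}^{1/2},&K>\sqrt m.\end{cases}
\]
The classical rate of convex aggregation is $\psi_1$. The following corollaries are derived in Appendix A.4.

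\subsection{Huber risk with a given fraction of outliers}

\begin{corollary}
Fix $1\le\lambda<\infty$ and let $\tau\in[0,1]$. Let $\zeta=2\lambda$ with probability $\tau$ and $\zeta=\lambda$ otherwise, so that (A2) says exactly that $P(U_v>\lambda)\le\tau$. Then, with constants depending only on $\lambda$,
\[
\Psi_\lambda(\zeta)\asymp\psi_1+\frac\kappa m+\sqrt{\frac{\tau\kappa}{m}} .
\]
\end{corollary}

The uncapped estimator attains this rate. For $K\le\sqrt m$, outliers of any size and location leave the classical rate intact precisely when $\tau$ is at most of order $(K+\kappa)^2/(\kappa m)$.

\subsection{Mean squared error with polynomial tails}

\begin{corollary}
Let $\Pr(\zeta>s)=s^{-a}$ for $s\ge1$, where $a>1$. Then, with constants depending only on $a$,
\[
\Psi_\infty(\zeta)\asymp\begin{cases}
(\kappa/m)^{1-1/a},&1<a<2,\\[2pt]
\{(\kappa/m)\log(em/\kappa)\}^{1/2},&a=2,\\[2pt]
(\kappa/m)^{a/(a+2)}+\psi_{(a-2)/(a+2)},&a>2.
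\end{cases}
\]
\end{corollary}

For $a>2$, $K\le\sqrt m$ and fixed $V$ and $\delta$, the rate is $K^{(a-2)/(a+2)}n^{-a/(a+2)}$. The exponent of $n$ is the one that Audibert (2009) found for competing with the best single candidate. The corollary gives the price of competing with all ensembles, and the dependence on the confidence level.

The standard super learner, $\hat\alpha_\infty$, does not satisfy this bound. Take the two constant predictions $\pm1/2$. Let $Y=-n$ with probability $(n+1/2)^{-a}$ and $Y=1/2$ otherwise, so that (A2) holds. With probability of order $n^{1-a}$ the sample contains an outlier. The sample mean is then below $-1/2$, all weight goes to $-1/2$, and the excess risk tends to $1/2$. By contrast, Theorem 2 with $\delta=n^{-a}$ gives an excess risk tending to zero outside an event of probability at most $n^{-a}$. The example also applies to the partial cross-validation rule of Wu and Benkeser (2022) if its grid contains a value above every $U_v(O_i)$, since that rule then returns a minimizer of $\hat R_\infty$.

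\section{Discussion}

When only the marginal tail of the residuals is restricted, a single Huber fit with a threshold taken from the cross-validated residuals is an optimal way to choose convex weights. This holds for Huber risk and for mean squared error, and it supports the use of the Huber loss as a working loss that Wu and Benkeser (2022) advocated.

The results have limits. Like the earlier theorem, they concern the training-sample-specific fits, and they do not cover the algorithms refitted on all the data. The lower bound applies to rules that return convex weights, and we have not determined the optimal dependence on $V$. Finally, assumptions on the conditional distribution of the outcome, such as those cited in the Introduction, define smaller models in which faster rates are possible.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Audibert, J.-Y. (2004). Aggregated estimators and empirical complexity for least square regression. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40, 685--736.
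\item Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. \emph{Ann. Statist.} 37, 1591--1646.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 495--500.
\item Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.
\item Chinot, G., Lecu\'e, G. and Lerasle, M. (2020). Robust statistical learning with Lipschitz and convex loss functions. \emph{Probab. Theory Related Fields} 176. arXiv:1810.01090.
\item Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.} 34, 2593--2656.
\item Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli} 19, 2153--2166.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
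\item Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. COLT}.
\item Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.
\item Maillard, G. (2022). Aggregated hold out for sparse linear regression with a robust loss function. \emph{Electron. J. Statist.} 16, 935--997.
\item Mendelson, S. (2018). Learning without concentration for general loss functions. \emph{Probab. Theory Related Fields} 171. arXiv:1410.3192.
\item Mendelson, S. (2026). An (almost) optimal learning procedure in heavy-tailed problems. arXiv:2612.42400.
\item Oliveira, R. I. and Resende, L. (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv preprint.
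\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. V.
\item Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 254--265.
\item Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{Proc. COLT}, 303--313.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Laan, M. J., Polley, E. C. and Hubbard, A. E. (2007). Super learner. \emph{Stat. Appl. Genet. Mol. Biol.} 6.
\item van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. \emph{Statist. Decisions} 24, 351--371.
\item Wu, Z. and Benkeser, D. (2022). A Huber loss-based super learner with applications to healthcare expenditures. arXiv:2205.06870.
\end{list}}

\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

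\subsection*{A.1. Theoretical justification of the oracle inequality}

The argument combines Maurey's randomization (Pisier, 1981) with a PAC-Bayesian change of measure (Catoni, 2004), which Audibert (2004) applied to convex aggregation. Localization is by a quadratic offset, as in Liang et al.\ (2015). The new ingredients are the residual bands and the rounding in Lemma 1.

We use three standard facts. Here $P_m$ is the empirical distribution of $m$ independent draws from $P$, and $x>0$.
\begin{enumerate}
\item[(F1)] \emph{Talagrand's inequality} (Bousquet, 2002). Let $Z=\sup_g|(P_m-P)g|$ over a separable class with $|g|\le b$ and $Pg^2\le\sigma^2$. With probability at least $1-e^{-x}$, $Z\le C(EZ+\sigma\sqrt{x/m}+bx/m)$.
\item[(F2)] \emph{Contraction} (Ledoux and Talagrand, 1991, Theorem 4.12). If $\phi_i$ is $w_i$-Lipschitz, $\phi_i(0)=0$ and the $\sigma_i$ are independent uniform signs, then $E\sup_t|\sum_i\sigma_i\phi_i(t_i)|\le2E\sup_t|\sum_i\sigma_iw_it_i|$, where $t$ ranges over a bounded subset of $\mathbb R^m$.
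\item[(F3)] \emph{Chernoff's bound.} If $0\le g\le b$, then $P_mg\le(e-1)Pg+bx/m$ with probability at least $1-e^{-x}$.
\end{enumerate}

\begin{lemma}
Let $\ell\ge2$ and $2\le K\theta\le e^\ell$. There is a distribution $\pi$ on a countable subset of $\mathbb R$ such that, for each $x\in\mathbb R$, some finitely supported distribution $\nu_x$ with mean $x$ satisfies
\[
\frac{\Var(\nu_x)}{\theta\ell}+\theta\,\KL(\nu_x\|\pi)\le C\Big(|x|+\frac1K\Big)\min\Big(\frac h\ell,\frac\ell h\Big)^{1/2},\qquad h=\log(e+K|x|).
\]
\end{lemma}

\noindent\textbf{Proof.} Work in units of $\theta\sqrt\ell$. In these units the left side, which we call the cost, is $\theta(\Var+\KL)$. Let $a=1/(K\theta\sqrt\ell)\le1/2$. Put $\pi(i)=a/(4i^2)$ for integers $i\ne0$ and give the remaining mass to $0$. Then $\pi(0)\ge1-a$, so $-\log\pi(0)\le2a$.

By symmetry take $x\ge0$, and write $y=Kx\le e^h$. In the new units the required mean is $z=ay$, and $\theta z=x/\sqrt\ell$. Let $M=\lceil\sqrt h\rceil\le2\sqrt h$.

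If $z\le M$, put mass $z/M$ at $M$ and the rest at $0$. The variance is at most $zM$. Since $\log(4yM)\le3M^2$,
\[
\KL\le2a+(z/M)\log(4yM)\le2a+3zM .
\]
The cost is therefore at most $\theta(2a+4zM)\le8(x+1/K)\sqrt{h/\ell}$.

If $z>M$, use the distribution on $\{\lfloor z\rfloor,\lceil z\rceil\}\subset[1,2z]$ with mean $z$. Its variance is at most $1/4$, and $\KL\le\log(16z^2/a)=\log(16zy)\le\log16+2h$. The cost is at most
\[
6\theta h\le6\theta z\sqrt h=6x\sqrt{h/\ell}.
\]

These bounds prove the lemma for $h\le8\ell$. Suppose that $h>8\ell\ge16$. Then $y\ge e^h/2$ and $1/a\le e^{2\ell}\le e^{h/4}$, so $z\ge e^{3h/4}/2>M$. Also $\theta\le e^\ell x/y\le2e^{-7h/8}x$. The cost is at most $6\theta h\le12he^{-7h/8}x\le x/\sqrt h$. \done

For the next lemma, fix a fold and condition on its training sample. The functions $Q_k=\hat Q_{k,v}$ are then fixed and the validation observations are independent draws from $P$. Write $P_m=P_v$, $U=U_v$ and
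\[
r_k=Y-Q_k,\qquad r_\alpha=\sum_k\alpha_kr_k,\qquad f_u=\sum_ku_k(Q_k-Q_1)\quad(u\in\mathbb R^K).
\]
For $\alpha,\beta\in\cA$ we have $|r_\alpha|\le U$, $r_\beta-r_\alpha=f_{\alpha-\beta}$ and $|f_{\alpha-\beta}|\le B$. The bound below must be uniform in both $\alpha$ and $\beta$, because the oracle weights depend on all the folds.

\begin{lemma}
Let $\eps=\Gamma_\lambda(U)+\lambda B\kappa/m$. With probability at least $1-\delta/(2V)$, for all $\alpha,\beta\in\cA$,
\[
(P-P_m)\{\rho_\lambda(r_\alpha)-\rho_\lambda(r_\beta)\}\le\tfrac18(P+P_m)\big[\ind\{U\le\lambda\}f_{\alpha-\beta}^2\big]+C\eps .
\]
\end{lemma}

\noindent\textbf{Proof.} Since $\eps>\Gamma_\lambda(U)$, definition \eqref{gamma} gives, for $1\le\ell\le\kappa$,
\begin{equation}\label{key}
s^2(Ke^{-\ell}+\kappa)\ge m\eps\quad\Longrightarrow\quad B^2T_\lambda(s;U)\le m\eps^2/\ell .
\end{equation}
Put $s_*=\sqrt{m\eps/\kappa}$ and $\bar s=s_*\wedge\lambda$. For $j\ge0$, let $\ell_j=2^j$ and $s_j=(m\eps e^{\ell_j}/K)^{1/2}$. Let $J$ be the least $j\ge0$ with $s_j\ge s_*$. For $j<J$ we have $e^{\ell_j}<K/\kappa$, so $\ell_j<\log K\le\kappa$. In particular $J\le K$. Partition the sample space into
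\[
A_\infty=\{U>\bar s\},\qquad A_0=\{U\le s_0\wedge\bar s\},\qquad A_j=\{s_{j-1}<U\le s_j\wedge\bar s\}\quad(1\le j\le J).
\]
Each event used below fails with probability at most $e^{-2\kappa}$.

\medskip\noindent\emph{Step 1: large residuals.} Let $g_\alpha=\ind_{A_\infty}\{\rho_\lambda(r_\alpha)-\rho_\lambda(r_1)\}$. On $[-U,U]$, the function $\rho_\lambda$ is $(U\wedge\lambda)$-Lipschitz. Hence $|g_\alpha|\le\lambda B$, and \eqref{key} gives
\[
Pg_\alpha^2\le B^2T_\lambda(s_*;U)\le m\eps^2/\kappa .
\]
Apply symmetrization and (F2), with $w_i$ the value of $(U\wedge\lambda)\ind_{A_\infty}$ at the $i$-th observation. The resulting process is linear in $\alpha$, so its largest absolute value occurs at a vertex. The maximal inequality for $K$ Rademacher sums and Jensen's inequality yield
\[
E\sup_\alpha|(P_m-P)g_\alpha|\le\frac4mE\max_k\Big|\sum_i\sigma_iw_i(Q_k-Q_1)(X_i)\Big|\le4B\sqrt{\frac{2\log(2K)T_\lambda(s_*;U)}{m}}\le C\eps .
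\]
By (F1), $\sup_\alpha|(P_m-P)g_\alpha|\le C\eps$.

\medskip Steps 2 and 3 will show that, for every $k$ and every $u$ with $\|u\|_1\le2$,
\begin{equation}\label{lin}
(P_m-P)\big[\ind\{U\le\bar s\}r_kf_u\big]\le\tfrac18(P+P_m)\big[\ind\{U\le\bar s\}f_u^2\big]+C\eps .
\end{equation}

\noindent\emph{Step 2: small residuals.} This is the finite-dimensional argument of Koltchinskii (2006). Let $a=s_0\wedge s_*$, so that $a^2K\le em\eps$ and $a^2\kappa\le m\eps$. Fix $k$, and consider the functions $\ind_{A_0}r_kf_u$ with $\|u\|_1\le2$ and $P(\ind_{A_0}f_u^2)\le\eps$. They are bounded by $4a^2$ and have second moment at most $a^2\eps$.

The space $\{\ind_{A_0}f_u:u\in\mathbb R^K\}$ has dimension at most $K$. Expanding in an $L_2(P)$-orthonormal basis and using Cauchy--Schwarz bounds the expected supremum of $|(P_m-P)(\ind_{A_0}r_kf_u)|$ over this class by $(\eps Ka^2/m)^{1/2}\le C\eps$. By (F1), the supremum is at most $C\eps$. Scaling down a general $u$ with $\|u\|_1\le2$ gives
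\begin{equation}\label{small}
(P_m-P)(\ind_{A_0}r_kf_u)\le C\eps+C\{\eps P(\ind_{A_0}f_u^2)\}^{1/2}\le\tfrac18P(\ind_{A_0}f_u^2)+C\eps .
\end{equation}

\noindent\emph{Step 3: intermediate residuals.} Fix $1\le j\le J$. Applying \eqref{key} at $(s_{j-1},\ell_{j-1})$ gives $B^2P(U^2\ind_{A_j})\le2m\eps^2/\ell_j$. Moreover, $U\le\lambda$ on $A_j$, and $2\lambda^2B^2\kappa/m\le2m\eps^2/\kappa\le4m\eps^2/\ell_j$. By (F3),
\begin{equation}\label{energy}
B^2(P+P_m)(U^2\ind_{A_j})\le10m\eps^2/\ell_j .
\end{equation}
Let
\[
\theta_j=\frac{(s_j\wedge s_*)^2}{m\eps}=\min\Big(\frac{e^{\ell_j}}K,\frac1\kappa\Big),\qquad \eta=\frac1{4m\eps\theta_j}.
\]
Since $s_{j-1}<s_*$, we have $e\le K\theta_j\le e^{\ell_j}$. Take $\pi$ and $\nu_x$ from Lemma 1 with parameters $(\ell_j,\theta_j)$.

Fix $k$, and for $z\in\mathbb R^K$ put $W_z=\ind_{A_j}r_kf_z$ and
\[
\Phi(z)=m\eta(P_m-P)W_z-\tfrac12m\eta^2(P+P_m)W_z^2 .
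\]
The inequality $e^{t-t^2/2}\le1+t+t^2/2$ holds for all real $t$ and implies $Ee^{\Phi(z)}\le1$. By Markov's inequality, $\int e^\Phi d\pi^{\otimes K}\le e^{2\kappa}$ with probability at least $1-e^{-2\kappa}$. On that event, Jensen's inequality gives
\[
\int\Phi\,d\nu\le\KL(\nu\|\pi^{\otimes K})+2\kappa
\]
for all finitely supported $\nu$. Choose $\nu=\bigotimes_{i=1}^K\nu_{u_i}$. By linearity and independence of the coordinates,
\[
\int W_z\,d\nu=W_u,\qquad \int W_z^2\,d\nu\le\ind_{A_j}U^2\Big\{f_u^2+B^2\sum_i\Var(\nu_{u_i})\Big\}.
\]
On $A_j$ we have $\eta U^2/2\le1/8$. Dividing by $m\eta$ and using \eqref{energy}, we obtain
\begin{equation}\label{band}
(P_m-P)W_u\le\tfrac18(P+P_m)(\ind_{A_j}f_u^2)+4\eps\sum_{i=1}^K\Big\{\frac{\Var(\nu_{u_i})}{\theta_j\ell_j}+\theta_j\KL(\nu_{u_i}\|\pi)\Big\}+8\eps\kappa\theta_j .
\end{equation}

We now sum \eqref{band} over $j$. The number $h_i=\log(e+K|u_i|)$ does not depend on $j$, and $\sum_j\min(h_i/2^j,2^j/h_i)^{1/2}\le7$. By Lemma 1, the middle terms sum to at most $C\eps\sum_i(|u_i|+1/K)\le C\eps$. All $\theta_j$ are at most $1/\kappa$, and those with $j<J$ increase by a factor of at least two at each step, so $\sum_j\theta_j\le3/\kappa$. Adding \eqref{small} proves \eqref{lin}.

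\medskip\noindent\emph{Step 4: conclusion.} On $\{U\le\bar s\}$ the loss is quadratic, so
\[
\rho_\lambda(r_\alpha)-\rho_\lambda(r_\beta)=-\sum_k\tfrac12(\alpha_k+\beta_k)\,r_kf_{\alpha-\beta}.
\]
Average \eqref{lin}, at $u=\alpha-\beta$, with weights $(\alpha_k+\beta_k)/2$. Adding the bound of Step 1 for $g_\alpha-g_\beta$ gives the stated inequality. We used $1+K+J(K+1)\le(K+1)^2$ events, and $(K+1)^2e^{-2\kappa}\le\delta/(2V)$. \done

\noindent\textbf{Proof of Theorem 1.} By a union bound, the inequality of Lemma 2 holds in all folds with probability at least $1-\delta/2$. Let $\bar\eps$ be the average of the $V$ values of $\eps$. Since $\rho_\lambda$ is convex, and quadratic on $[-\lambda,\lambda]$, we have pointwise
\[
\ind\{U\le\lambda\}f_{\alpha-\beta}^2\le4\{\rho_\lambda(r_\alpha)+\rho_\lambda(r_\beta)-2\rho_\lambda(r_{(\alpha+\beta)/2})\}.
\]
Averaged over the folds, the integral of the left side under $P$ is therefore at most $4\{\cE_\lambda(\alpha)+\cE_\lambda(\beta)\}$. Its empirical counterpart is at most $4\{\hat\cE_\lambda(\alpha)+\hat\cE_\lambda(\beta)\}$. Averaging Lemma 2 with $\beta=\tilde\alpha$ gives
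\[
\cE_\lambda(\alpha)-\hat\cE_\lambda(\alpha)+\hat\cE_\lambda(\tilde\alpha)\le\tfrac12\{\cE_\lambda(\alpha)+\hat\cE_\lambda(\alpha)+\hat\cE_\lambda(\tilde\alpha)\}+C\bar\eps .
\]
Rearranging and using $\hat\cE_\lambda(\tilde\alpha)\ge0$ completes the proof. \done

\subsection*{A.2. Theoretical justification of the selected parameter}

\noindent\textbf{Proof of Theorem 2.} Write $\hat\mu=\lambda\wedge\hat\lambda$. We show that $\hat\alpha_{\hat\mu}$ nearly minimizes the cross-validated risk at the deterministic parameter $\mu\in(0,\infty)$.

First, $\hat\mu\le\mu$ with probability at least $1-\delta/2$. This is immediate if $\mu=\lambda$. Otherwise $\mu=q(p)<\lambda$, and (A2) gives $P(U_v>\mu)\le p$. Apply (F3) with $x=\kappa$ in each fold, conditionally on its training sample. With probability at least $1-Ve^{-\kappa}\ge1-\delta/2$, each fold has fewer than $3\kappa$ values of $U_v(O_i)$ above $\mu$. Then $\hat\lambda\le\mu$.

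Next, for $0\le a\le b\le\infty$ with $a$ finite,
\begin{equation}\label{deriv}
|(\rho_b-\rho_a)'(r)|=(|r|\wedge b-a)_+ .
\end{equation}
If $\hat\mu<\mu$, then $\hat\mu=\hat\lambda$, and fewer than $N$ observations have $U_v(O_i)>\hat\mu$. Only these observations contribute to $\hat R_\mu-\hat R_{\hat\mu}$. By \eqref{deriv} and (A1), this difference varies over $\cA$ by at most $\mu BN/n\le4\mu Bp$. Hence $\hat\cE_\mu(\hat\alpha_{\hat\mu})\le4\mu Bp$ whenever $\hat\mu\le\mu$.

With $t=s\wedge\mu$, we have
\begin{equation}\label{tail}
T_\mu(s;U)=t^2\Pr(U>t)+\int_t^\mu2x\Pr(U>x)\,dx ,
\end{equation}
so (A2) implies $\Gamma_\mu(U_v)\le\Gamma_\mu(\zeta)$. Theorem 1, applied at $\mu$, now gives $\cE_\mu(\hat\alpha_{\hat\mu})\le C\{\Gamma_\mu(\zeta)+\mu Bp\}$ with probability at least $1-\delta$.

Finally, \eqref{deriv}, (A1) and (A2) show that $R_\lambda-R_\mu$ varies over $\cA$ by at most $BE(\zeta\wedge\lambda-\mu)_+$. The result follows because $\mu Bp+BE(\zeta\wedge\lambda-\mu)_+=\Lambda$. \done

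\subsection*{A.3. Theoretical justification of the lower bound}

In this section $c$ and $c_0$ are positive constants that depend only on $V$. Call a number $r$ \emph{unavoidable} if, for every rule $\check\alpha$, some distribution and library satisfying (A1) and (A2) give $\Pr\{\cE_\lambda(\check\alpha)\ge r\}\ge\delta$. We use the inequalities of Fano and of Bretagnolle and Huber (see Tsybakov, 2009, Chapter 2). For probability measures $\mathbb P,\mathbb Q$ and an event $F$, they state that
\begin{equation}\label{testing}
\mathbb P(F)\le\frac{\KL(\mathbb P\|\mathbb Q)+\log2}{\log\{1/\mathbb Q(F)\}},\qquad
\mathbb P(F)+\mathbb Q(F^c)\ge\tfrac12e^{-\KL(\mathbb P\|\mathbb Q)} .
\end{equation}

\noindent\textbf{Construction.} Let $X=(\xi,\omega)$, where $\xi$ is uniform on $(0,1)$ and $\omega$ is independent of $\xi$ and uniform on $\{-1,1\}^K$. Realize $\zeta$ as $q(\xi)$. Put $y=\zeta/2$ if $\zeta\le\lambda$ and $y=\lambda+B$ otherwise, and let $w=y\wedge\lambda\ge(\zeta\wedge\lambda)/2$. Given a function $g=g(\xi)\in[0,1/2]$, a number $b\in(0,B]$ and a set $S$ of $d$ indices, define the library and a distribution $P_S$ by
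\[
Q_k=\tfrac12b\,\omega_k\ind\{g>0\},\qquad Y=\sigma y,\quad\sigma\in\{-1,1\},\qquad
E_S(\sigma\mid X)=g\,\mathrm{sign}\Big(\sum_{k\in S}\omega_k\Big),
\]
with $\mathrm{sign}(0)=0$. Assumption (A1) holds. If $\zeta\le\lambda$, then $U\le(\zeta+B)/2\le\zeta$, which gives (A2).

For all ensembles, the loss is quadratic on $\{\zeta\le\lambda\}$ and linear on $\{\zeta>\lambda\}$. Put $G=E(wg)$ and $H=\Pr(g>0,\zeta\le\lambda)$. Under $P_S$,
\begin{equation}\label{risk}
R_\lambda(\alpha)=\text{constant}-\tfrac12b\chi_dG\sum_{k\in S}\alpha_k+\tfrac18b^2H\|\alpha\|_2^2,
\end{equation}
where $\chi_d=E|\omega_1+\dots+\omega_d|/d$. The sum has second moment $d$ and fourth moment at most $3d^2$, so H\"older's inequality gives $(3d)^{-1/2}\le\chi_d\le d^{-1/2}$.

\begin{lemma}
There is $c_0\le1/4$ such that the following hold whenever $G>0$, with $1/0=\infty$.
\begin{enumerate}
\item[(a)] If $mEg^2\le c_0\kappa$, then $\min(BG,G^2/H)/8$ is unavoidable.
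\item[(b)] If $1\le d\le K/256$, $mEg^2\le c_0d\log(K/d)$ and $2\sqrt d\,G\le BH$, then $G^2/(24H)$ is unavoidable.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} We begin with a testing bound for $d\le K/256$. Take $d$ disjoint blocks of $M=\lfloor K/d\rfloor\ge256$ indices, and form $S$ by drawing one index uniformly and independently from each block. Let $\hat S$ consist of one index of largest weight $\check\alpha_k$ from each block, and let $F=\{|\hat S\cap S|\ge d/2\}$.

Let $P_0$ be the distribution with $E(\sigma\mid X)=0$. If the data come from $P_0$ independently of $S$, then $F$ has probability at most $2^dM^{-d/2}\le M^{-3d/8}$. Bounding $\KL$ by the chi-squared divergence gives $\KL(P_S\|P_0)\le Eg^2$. If the data come from $P_S$, the first inequality in \eqref{testing} therefore gives
\begin{equation}\label{fano}
\Pr(F)\le\frac{nEg^2+\log2}{(3/8)d\log M}\le\frac12\qquad\text{whenever}\quad nEg^2\le\frac{d\log M}{16}.
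\end{equation}

For (b), the condition in \eqref{fano} holds if $c_0$ is small. Choose $b=2d\chi_dG/H\le B$. Then \eqref{risk} becomes $\cE_\lambda(\alpha)=b^2H\|\alpha-\ind_S/d\|_2^2/8$. A block in which $\hat S$ misses the index $k\in S$ contributes at least $(\check\alpha_k-1/d)^2+\check\alpha_k^2\ge1/(2d^2)$ to the squared norm. Outside $F$, the excess risk is thus at least $b^2H/(32d)\ge G^2/(24H)$. For some $S$ this has probability at least $1/2$.

For (a), take $d=1$, $S=\{k\}$ and $b=\min(B,G/H)$. If $\check\alpha_k\le1/2$, comparison with the $k$-th vertex in \eqref{risk} gives
\[
\cE_\lambda(\check\alpha)\ge bG/4-b^2H/8\ge bG/8 .
\]
It remains to find $k$ for which $\check\alpha_k\le1/2$ has probability at least $\delta$ under $P_{\{k\}}$. If $K\ge256\vee\delta^{-1}$, then $c\kappa\le\log K$, and \eqref{fano} applies for small $c_0$. Otherwise $c\kappa\le\log(1/\delta)$. Since $g\le1/2$, the chi-squared bound gives $\KL(P_{\{1\}}\|P_{\{2\}})\le(8/3)Eg^2$. Apply the second inequality in \eqref{testing} to $\{\check\alpha_1\le1/2\}$. For small $c_0$, one of $k=1,2$ has probability at least $\frac14\exp(-\frac83nEg^2)\ge\frac14\delta^{1/3}\ge\delta$. \done

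\noindent\textbf{Proof of Theorem 3.} \emph{Step 1: the extreme tail.} Take $g=\sqrt{c_0}\,\ind\{\xi<p\}$. Then $mEg^2=c_0\kappa$ and $BG\ge\sqrt{c_0}\Lambda/2$. Since $\zeta\ge B$, we also have $H\le\Lambda/B^2$. By Lemma 3(a), $c\Lambda$ is unavoidable. This proves the theorem if $\Gamma_\mu(\zeta)\le4\Lambda$.

Otherwise put $\eps=\Gamma_\mu(\zeta)/2$, so that $\eps>2\Lambda\ge2B\mu p$. It suffices to show that $c\eps$ is unavoidable.

\medskip\noindent\emph{Step 2: choice of a subpopulation.} By \eqref{gamma}, there are $s>0$ and $\ell\in[1,\kappa]$ with
\[
s^2(Ke^{-\ell}+\kappa)\ge m\eps,\qquad T_\mu(s;\zeta)\ge T_0:=\frac{m\eps^2}{B^2\ell}.
\]
Let $s_*=\sqrt{m\eps/\kappa}$ and $z=\zeta\wedge\mu$. The event $\{\zeta>s\wedge\mu\}$ is covered by
\[
D_0=\{\zeta>q(p)\},\qquad D_1=\{\zeta>\lambda\}\cup\{s_*<\zeta\le\mu\},\qquad D_2=\{s<\zeta\le s_*\wedge\mu\}.
\]
We have $E(z^2\ind_{D_0})\le\mu^2p\le T_0/4$. Because $\xi$ has no atoms, there is an event $D$, determined by $\xi$ and contained in $D_1$ or in $D_2$, with $E(z^2\ind_D)=T_0/4$. For a number $I>0$ to be chosen, set
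\[
g=\frac{2B\sqrt{c_0I\ell}}{m\eps}\,z\ind_D .
\]
Since $w\ge z/2$, with equality on $D_2$,
\begin{equation}\label{gG}
mEg^2=c_0I,\qquad G\ge\frac{\eps}{4B}\sqrt{\frac{c_0I}{\ell}},
\end{equation}
and the second relation is an equality if $D\subset D_2$. The number $H=\Pr(D,\zeta\le\lambda)$ does not depend on $I$. Put $x=B^2H/\eps$.

\medskip\noindent\emph{Step 3: the case $\ell x\le256\kappa$.} Take $I=\kappa$. Then $g\le2\sqrt{c_0}B\mu p/\eps\le\sqrt{c_0}\le1/2$. By \eqref{gG}, $BG\ge c\eps$ and $G^2/H\ge c_0\eps\kappa/(16\ell x)\ge c\eps$. Lemma 3(a) applies.

\medskip\noindent\emph{Step 4: the case $\ell x>256\kappa$.} If $D\subset D_1$, then $H\le T_0/(4s_*^2)$, that is, $\ell x\le\kappa/4$. So here $D\subset D_2$. On $D$ we have $s\vee B\le z\le s_*$. Hence $H\le T_0/\{4(s\vee B)^2\}$, which gives
\[
\ell x\le\frac{m\eps}{4B^2},\qquad \ell x\le\frac{m\eps}{4s^2}\le\frac{Ke^{-\ell}+\kappa}{4}.
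\]
As $\kappa<\ell x$, the last inequality implies $x\le Ke^{-\ell}$. Take $d=\lfloor x/256\rfloor\ge1$ and $I=d\ell$. Then $d\le K/256$ and $I\le d\log(K/d)$. Furthermore, $I\le m\eps/(4B^2)$, so
\[
g^2\le\frac{4B^2c_0I\ell s_*^2}{m^2\eps^2}\le\frac{c_0\ell}{\kappa}\le\frac14,\qquad
2\sqrt d\,G=\frac{\sqrt{c_0}\,\eps d}{2B}\le\frac{\eps x}{B}=BH .
\]
Lemma 3(b) applies, and $G^2/H=c_0\eps d/(16x)\ge c\eps$ because $d\ge x/512$. \done

\subsection*{A.4. Calculations for the examples}

For $0<\gamma\le1$, with constants depending on $\gamma$,
\begin{equation}\label{calc}
\sup_{1\le\ell\le\kappa}\sqrt{\frac\ell m}\,\min\Big\{1,\Big(\frac{Ke^{-\ell}+\kappa}{\sqrt{m\ell}}\Big)^\gamma\Big\}\asymp\psi_\gamma+p^{(1+\gamma)/2}.
\end{equation}
To see this, treat the two summands of the numerator separately. With $\kappa$ alone, the expression is nondecreasing in $\ell$ and equals $p^{(1+\gamma)/2}$ at $\ell=\kappa$. With $Ke^{-\ell}$ alone and $K\le\sqrt m$, it equals $\psi_\gamma\ell^{(1-\gamma)/2}e^{-\gamma\ell}$. If $K>\sqrt m$, let $\ell_*=\log(eK/\sqrt m)\le\kappa$. Values $\ell\le2\ell_*$ give at most $\sqrt2\psi_\gamma$, the value $\ell=1\vee(\ell_*/2)$ attains this order, and values $\ell>2\ell_*$ give $O(m^{-1/2})$.

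\medskip\noindent\textbf{Proof of Corollary 1.} Here $\mu=\lambda$ and $\Lambda=\lambda p$. For $s<\lambda$ we have $T_\lambda(s;\zeta)=\lambda^2$, and the supremum in \eqref{gamma} over these $s$ has the order of \eqref{calc} with $\gamma=1$. For $s\ge\lambda$ we have $T_\lambda(s;\zeta)=\lambda^2\tau$, and the supremum is $\lambda\sqrt{\tau p}$. \done

\noindent\textbf{Proof of Corollary 2.} Here $\mu=p^{-1/a}$ and $\Lambda\asymp p^{1-1/a}=(p\mu^{2-a})^{1/2}$. By \eqref{tail},
\[
T_\mu(s;\zeta)=t^{2-a}+2\int_t^\mu x^{1-a}\,dx,\qquad t=(s\vee1)\wedge\mu .
\]
If $a<2$, this is $O(\mu^{2-a})$, so $\Gamma_\mu(\zeta)=O(\Lambda)$. If $a=2$, it equals $1+2\log(\mu/t)\le\log(e/p)$. Thus $\Gamma_\mu(\zeta)\le\{p\log(e/p)\}^{1/2}$, and the choice $\ell=\kappa$, $s=\mu^{3/4}$ attains this order.

If $a>2$, then $T_\mu(s;\zeta)\asymp(s\vee1)^{2-a}+\mu^{2-a}$. The second summand contributes $O(\Lambda)$ to \eqref{gamma}. For the first summand, maximizing over $s$ gives the left side of \eqref{calc} with $\gamma=(a-2)/(a+2)$. Finally, $(1+\gamma)/2=a/(a+2)\le1-1/a$, so $\Lambda=O(p^{a/(a+2)})$. \done

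\end{document}
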